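\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caB}{\mathcal{B}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\bsH}{\boldsymbol{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}#1{:}}
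\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\im}{Im}

\title{Weak Detection in the Spiked Wigner Model with Extensive Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether an $N\times N$ spiked Gaussian Wigner matrix has $k$ or $k+d$ spikes, where the spikes have bounded i.i.d.\ entries, $d$ is fixed, and $k$ may grow proportionally to $N$. For every signal-to-noise ratio below the reconstruction threshold of the rank-$1$ model, we prove that the log likelihood ratio is asymptotically Gaussian and determine the optimal error. If $k=o(N)$, the limit is the same as for bounded $k$. If $k/N\to\alpha>0$, it depends on $\alpha$ and on the third and fourth cumulants of the prior. In the latter regime, linear spectral statistics are optimal when the third cumulant vanishes, and under GOE noise they are strictly suboptimal otherwise. We close the gap with a test that also counts cycles with a tail.
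\end{abstract}

\section{Introduction}\label{sec:intro}

A spiked Gaussian Wigner matrix of rank $k$ has the form
\begin{equation}\label{eq:model}
Y=\sqrt{\frac{\lambda}{N}}\,XX^T+W,
\end{equation}
where $X$ is an $N\times k$ matrix with i.i.d.\ entries, $W$ is a symmetric Gaussian matrix, and $\lambda$ is the signal-to-noise ratio (SNR). When the SNR is small, the number of spikes cannot be recovered from $Y$, but one can still beat a random guess between
\[
\bsH_1: k=k_1,\qquad \bsH_2: k=k_2=k_1+d.
\]
This is the problem of weak detection. The \emph{error} of a test is the sum of its Type-I and Type-II errors, and it is minimized by the likelihood ratio (LR) test.

\textbf{Spiked Wigner matrices of bounded rank:}
For $(k_1,k_2)=(0,1)$, El Alaoui, Krzakala and Jordan \cite{EKJ} proved that the log-LR is asymptotically Gaussian below the reconstruction threshold $\lambda_c$, and that the hypotheses can be reliably distinguished above it. Chung and Lee \cite{CL} attained the optimal error with a linear spectral statistic (LSS). Jung, Chung and Lee \cite[Theorem 3.2]{JCL} treated any fixed $k_1<k_2$. They showed that, for $\lambda$ below a small unspecified constant depending on the two ranks and on the prior, the log-LR converges to $\caN(\mp\mu,2\mu)$ with
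\begin{equation}\label{eq:old}
\mu=\frac{d^2}{4}\left(-\log(1-\lambda)+\Big(\frac{2}{w_2}-1\Big)\lambda\right),
\end{equation}
where $w_2$ is the variance of $W_{ii}$. An LSS is again optimal. Further LSS-based tests for fixed rank appear in \cite{JCL2}. For rank $1$, the limit of the log-LR and an optimal test have since been found for non-Gaussian noise \cite{CLL,CHL1,CHL2}.

\textbf{Main problem:}
We ask for the optimal error when the spikes in question are hidden among many others, so that $k_1/N\to\alpha\in[0,\infty)$. The methods used for bounded rank compare each hypothesis with pure noise. For $\alpha>0$, the two log-LRs against pure noise are of order $N^2$, and we need their difference up to $o(1)$. Moreover, the law of $Y$ is not rotationally invariant, so the LR is not a function of the eigenvalues.

\textbf{Main contributions:}
Our main result, Theorem \ref{thm:main}, is the Gaussian convergence of the log-LR for every centered bounded prior, every $\alpha\in[0,\infty)$ and every $\lambda<\lambda_c$. It has the following consequences.
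\begin{itemize}
\item Formula \eqref{eq:old} holds for all $k_1=o(N)$ and all $\lambda<\lambda_c$. The threshold $\lambda_c$ cannot be raised in a statement valid for all ranks.
\item For $\alpha>0$, the constant $\mu$ is given by a quadratic variational problem involving the third and fourth cumulants $\kappa_3,\kappa_4$ of the prior. For GOE noise and $\kappa_3=0$, we solve it in closed form with a conformal map.
\item LSS-based tests reach the optimal error if $\alpha\kappa_3=0$. For GOE noise this condition is also necessary. In all cases, polynomial-time tests come arbitrarily close to the optimal error.
\end{itemize}
To our knowledge, the limit of the LR was not previously known for i.i.d.\ spikes of extensive rank. The proof never evaluates the density of $Y$. We show that removing one spike imposes linear relations on the correlations between a function of $Y$ and the polynomials of $(W,X)$, and that these relations determine the LR.

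\subsection{Model}

\begin{defn}[Spiked Gaussian Wigner matrix]
In \eqref{eq:model}, the entries $W_{ij}$ $(i\le j)$ are independent centered Gaussians, with variance $1$ for $i<j$ and $w_2\in(0,\infty)$ for $i=j$. The case $w_2=2$ is the GOE. The entries of $X$ are independent of $W$ and i.i.d.\ with a fixed law $\caP$ of mean $0$, variance $1$ and bounded support. We write $\p_k$ for the law of $Y$ and, with $x\sim\caP$,
\[
M=Y/\sqrt N,\qquad \theta=\sqrt\lambda,\qquad \kappa_3=\E x^3,\qquad \kappa_4=\E x^4-3 .
\]
\end{defn}

\begin{defn}[Reconstruction threshold]
For independent $x\sim\caP$ and $Z\sim\caN(0,1)$, let
\[
\phi_{\rm RS}(\lambda)=\sup_{r\ge0}\Big\{\E\log\int e^{\sqrt rZy+rxy-ry^2/2}\,\dd\caP(y)-\frac{r^2}{4\lambda}\Big\},\qquad
\lambda_c=\sup\{\lambda:\phi_{\rm RS}(\lambda)=0\}.
\]
\end{defn}

We use the following facts about the rank-$1$ model; see \cite{LM} and \cite[Section 2]{EKJ}. We have $0<\lambda_c\le1$, with $\lambda_c=1$ for the Rademacher prior. For any $w_2$, the normalized divergence $N^{-1}D_{\rm KL}(\p_1\|\p_0)$ converges to $\phi_{\rm RS}(\lambda)$. In particular,
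\begin{equation}\label{eq:KL}
D_{\rm KL}(\p_1\|\p_0)=o(N)\qquad\text{for }\lambda<\lambda_c.
\end{equation}
The next assumption is in force unless we say otherwise.

\begin{assump}\label{assump}
The difference $d=k_2-k_1\ge1$ is fixed, $k_1/N\to\alpha\in[0,\infty)$, and $0<\lambda<\lambda_c$.
\end{assump}

\subsection{Other related works}

For growing rank, the literature mainly concerns the leading order of the free energy and the estimation error; see \cite{BKR} for slowly growing rank and \cite{MKMZ,Sem,BCKO} for extensive rank. Central limit theorems (CLTs) for the LSS of Wigner matrices with full-rank deformations are proved in \cite{JL,DF}. The optimality of LSS among efficient tests in the rank-$1$ model is studied in \cite{MW,NW}.

Several of our tools have earlier origins. Cycle expansions of the LR go back to \cite{ALR} and are used for spiked models in \cite{BM,CHL1}. Lemma \ref{lem:pattern} is a version of Janson's limit theorem for graph statistics \cite{Jan94}, and the indexing of matrix fluctuations by cyclic words is in the spirit of \cite{KMS}. Appendix \ref{app:LR} uses a truncated second moment, as in \cite{PWBM}, and low-degree estimates of the type in \cite{KWB}. The domain in Appendix \ref{app:complex} is of the kind used by Biane \cite{Biane} for free convolutions.

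\subsection{Organization of the paper}

Section \ref{sec:main} presents the tests and their errors. In Section \ref{sec:LR} we state the limit theorem for the LR and derive it from three propositions. Section \ref{sec:CLT} contains the CLTs for the test statistics, and Section \ref{sec:end} lists open questions. The propositions are proved in Appendices \ref{app:LR}, \ref{app:CLT} and \ref{app:complex}.

\section{Main results}\label{sec:main}

Let $g$ be a complex variable and set
\[
h=h(g)=\frac{\theta g}{1-\theta g}.
\]
A \emph{word} $u$ is a finite string of the letters $g$ and $h$. We denote its length by $|u|$, and put $\alpha_u=\alpha^q$ if $h$ occurs $q$ times, with $0^0=1$. We also regard $u$ as a power series in $g$, namely the product of its letters. For real arrays $c=(c_n)_{n\ge1}$ and $b=(b_{mn})_{m,n\ge1}$, and power series $u=\sum u_ng^n$ and $u'=\sum u'_ng^n$, let
\[
c(u)=\sum_{n\ge1} c_nu_n,\qquad b(u,u')=\sum_{m,n\ge1}b_{mn}u_mu'_n .
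\]
An array is \emph{finite} if it has finitely many nonzero entries.

\subsection{Hypothesis testing based on LSS}

For $\kappa\ge-2$, define
\begin{gather}
\Delta(c)=\sum_{n\ge1}\frac{\theta^nc_n}{n},\qquad
V_\kappa(c)=w_2c_1^2+\alpha(\kappa+2)c(h)^2+2\sum_{|u|\ge2}\frac{\alpha_u}{|u|}\,c(u)^2,\notag\\
I(\kappa)=\sup_{c\ne0\text{ finite}}\frac{\Delta(c)^2}{V_\kappa(c)}\in(0,\infty).\label{eq:I}
\end{gather}
If $\alpha=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:I0}
I(\kappa)=\frac12\left(-\log(1-\lambda)+\Big(\frac2{w_2}-1\Big)\lambda\right).
\end{equation}

Let $g(z)$ be the solution of
\begin{equation}\label{eq:z}
z=\frac1g+g+\frac{\alpha\theta}{1-\theta g}
\end{equation}
with $g(z)\sim1/z$ at infinity. It is holomorphic outside a compact interval $\Sigma\subset\R$; see Lemma \ref{lem:domain} for $\alpha>0$, while $\Sigma=[-2,2]$ for $\alpha=0$. A \emph{test function} is a real polynomial or a compactly supported real $C^2$ function. To a test function $f$ we associate the sequence
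\begin{equation}\label{eq:cf}
(c_f)_n=-\frac1\pi\int_\Sigma f'(t)\,\im\big[g(t+\ii0)^n\big]\,\dd t .
\end{equation}

\begin{thm}\label{thm:LSStest}
Let $f$ be a test function with $\Delta(c_f)>0$. The test that accepts $\bsH_2$ when $\Tr f(M)-\E_{\p_{k_1}}\Tr f(M)>d\Delta(c_f)/2$ has limiting error
\[
\erfc\Big(d\,\Delta(c_f)\big/\sqrt{8V_{\kappa_4}(c_f)}\Big),
\]
and no other critical value does better. The infimum of this error over $f$ is $\erfc\big(d\sqrt{I(\kappa_4)/8}\big)$.
\end{thm}

\begin{proof}
This follows from Theorem \ref{thm:CLT}.
\end{proof}

For GOE noise we can solve \eqref{eq:I}. When $\alpha>0$, the set
\[
\caD=\Big\{w\in\mathbb C:\ \frac1{|w|^2}+\frac{\alpha\lambda}{|w-\theta|^2}>1\Big\},
\]
which includes $0$ and $\theta$, is a Jordan domain with analytic boundary. Let $\Psi$ be the conformal map of $\caD$ onto the complement of a real segment with $\Psi(w)=1/w+O(1)$ at $0$. It is unique up to a real additive constant. The function $\psi(z)=\Psi(1/g(z))$ extends holomorphically across $\Sigma$ (Lemma \ref{lem:domain}).

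\begin{thm}\label{thm:closed}
Let $w_2=2$ and $\alpha>0$, and set
\[
s_1=-\frac12-\frac{\theta\Psi''(\theta)}{4\Psi'(\theta)},\qquad
s_2=-\frac{\lambda}{12}\left(\frac{\Psi'''(\theta)}{\Psi'(\theta)}-\frac32\frac{\Psi''(\theta)^2}{\Psi'(\theta)^2}\right).
\]
Then for $\kappa\ge-2$,
\[
I(\kappa)=-\frac12\log\big(-\lambda\Psi'(\theta)\big)-\frac{\alpha\kappa s_1^2}{1+\alpha\kappa s_2},
\]
and $I$ is strictly decreasing. The infimum in Theorem \ref{thm:LSStest} is attained by any test function that agrees near $\Sigma$ with
\[
-\frac12\log\big(\Psi(\theta)-\psi\big)-\frac{\alpha\kappa_4s_1}{1+\alpha\kappa_4s_2}\cdot\frac{\theta\Psi'(\theta)}{2(\psi-\Psi(\theta))}.
\]
\end{thm}

The proof is in Appendix \ref{app:complex}. Substituting $\alpha=0$ and $\Psi(w)=w+1/w$ gives the function $-\frac12\log(1+\lambda-\theta z)$, which is the log-determinant statistic of \cite{CL,JCL}.

\subsection{Hypothesis testing with cycles and lollipops}

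A \emph{lollipop} is a cycle with a path attached to one of its vertices. Let $e_n=\theta^nk_1N^{-n}+N^{-1}\one_{\{n=2\}}$ and
\begin{align*}
T_n&=\sum\big(M_{i_1i_2}\cdots M_{i_ni_1}-e_n\big),\\
T_{m,n}&=\sum M_{j_1j_2}\cdots M_{j_{m-1}j_m}M_{j_mi_1}\big(M_{i_1i_2}\cdots M_{i_ni_1}-e_n\big),
\end{align*}
where $m,n\ge1$ and each sum runs over pairwise distinct indices. For finite $c$ and $b$, our test statistic is
\begin{equation}\label{eq:T}
T(c,b)=\sum_n\frac{c_n}{n}T_n+\sum_{m,n}b_{mn}T_{m,n}.
\end{equation}
Its limiting variance will be
\begin{equation}\label{eq:Q}
Q(c,b)=V_{\kappa_4}(c)+\alpha\kappa_3^2\big(2c(h)b(h,h)+b(h,h)^2\big)+U(b),
\end{equation}
where, with $x\sim\caP$,
\[
U(b)=\sum_{|u|\ge1}\alpha_u\Big[w_2\,b(u,g)^2+2\sum_{|u'|\ge2}\alpha_{u'}b(u,u')^2+\alpha\,\E\big((x^2-1)b(u,h)+\kappa_3x\,b(uh,h)\big)^2\Big].
\]
Define the effective fourth cumulant
\begin{equation}\label{eq:kstar}
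\kappa_*=\kappa_4-\frac{\alpha\kappa_3^4J}{1+\alpha\kappa_3^2J},\qquad\text{where}\quad
J=\sup_{b\neq0\text{ finite}}\frac{b(h,h)^2}{U(b)}.
\end{equation}
We have $0<J<\infty$, since $U(b)\ge\min(2,w_2)\sum b_{mn}^2$ and $\theta<1$. Also $\kappa_*\ge\kappa_4-\kappa_3^2\ge-2$, since $\E(x^2-1-\kappa_3x)^2\ge0$. Minimizing \eqref{eq:Q} first with $b(h,h)$ fixed, and then over that value, gives $\inf_bQ(c,b)=V_{\kappa_*}(c)$. Hence
\begin{equation}\label{eq:sup}
\sup_{c,b\text{ finite}}\frac{\Delta(c)^2}{Q(c,b)}=I(\kappa_*),
\end{equation}
with the convention $0/0=0$.

\begin{algorithm}[h]
\caption{Hypothesis test with cycles and lollipops}\label{alg}
\begin{algorithmic}
\STATE \textbf{Data}: $M$, parameters $\lambda,k_1,d$, finite arrays $c,b$ with $\Delta(c)>0$
\STATE $T\gets$ the statistic $T(c,b)$ in \eqref{eq:T}
\IF{$T\le d\Delta(c)/2$} \STATE \textbf{Accept} $\bsH_1$
\ELSE \STATE \textbf{Accept} $\bsH_2$
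\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
Algorithm \ref{alg} has limiting error $\erfc\big(d\Delta(c)/\sqrt{8Q(c,b)}\big)$. The infimum over $c$ and $b$ is $\erfc\big(d\sqrt{I(\kappa_*)/8}\big)$, which equals the limiting error of the LR test.
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:CLT2}, equation \eqref{eq:sup} and Corollary \ref{cor:err}.
\end{proof}

\begin{cor}
If $\alpha\kappa_3=0$, the infimum in Theorem \ref{thm:LSStest} is the limiting error of the LR test. If $w_2=2$ and $\alpha\kappa_3\ne0$, it is strictly larger.
\end{cor}

\begin{proof}
In the first case $\kappa_*=\kappa_4$. In the second case $\kappa_*<\kappa_4$, and Theorem \ref{thm:closed} applies.
\end{proof}

\begin{rem}
The lollipop counts have the same limit law under both hypotheses, so they are useless on their own. They help by cancelling noise. When $\alpha>0$, part of the fluctuation of an LSS comes from $N^{-1}\sum_{i,a}(X_{ia}^2-1)$. When also $\kappa_3\ne0$, this sum is correlated with $N^{-1}\sum_{i,a}X_{ia}$, which the lollipop counts partially reveal.
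\end{rem}

\subsection{Rank estimation}

Suppose that $k$ is uniformly distributed on $\{k_1,\dots,k_2\}$, and estimate it by the element of this set closest to $k_1+T(c,b)/\Delta(c)$. By Theorem \ref{thm:CLT2}, the infimum over $c$ and $b$ of the limiting probability of error is
\[
\frac{d}{d+1}\erfc\Big(\sqrt{I(\kappa_*)/8}\Big).
\]
No estimator does better. Indeed, the best probability of success is $(d+1)^{-1}\E_{\p_{k_1}}\max_{0\le i\le d}\dd\p_{k_1+i}/\dd\p_{k_1}$. By \eqref{eq:joint} below, these ratios converge jointly to those of a Gaussian shift experiment, and they are uniformly integrable because their limits have mean one.

\section{LR test for spiked Gaussian Wigner matrices}\label{sec:LR}

\subsection{Gaussian convergence of the log-LR}

Let $\caL(Y;k_1,k_2)=\dd\p_{k_2}/\dd\p_{k_1}$.

\begin{thm}\label{thm:main}
Let $\caP$ be centered with unit variance and bounded support, and let Assumption \ref{assump} hold. Set $\mu=d^2I(\kappa_*)/2$, with $I$ and $\kappa_*$ as in \eqref{eq:I} and \eqref{eq:kstar}. Then
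\[
\log\caL(Y;k_1,k_2)\Rightarrow\caN(-\mu,2\mu)\ \text{ under }\bsH_1,\qquad
\log\caL(Y;k_1,k_2)\Rightarrow\caN(\mu,2\mu)\ \text{ under }\bsH_2.
\]
If $k_1=o(N)$, then $\mu$ is given by \eqref{eq:old}.
\end{thm}

Le Cam's first lemma and the Neyman--Pearson lemma give the following.

\begin{cor}\label{cor:err}
The laws $\p_{k_1}$ and $\p_{k_2}$ are mutually contiguous, and the minimal error of a test between them converges to $\erfc\big(d\sqrt{I(\kappa_*)/8}\big)$.
\end{cor}

\begin{rem}
For $\lambda>\lambda_c$, the conclusion already fails at $(k_1,k_2)=(0,1)$ by \cite{EKJ}. If $\lambda_c=1$, as for the Rademacher prior, the range of $\lambda$ is sharp for every sequence $k_1=o(N)$. Indeed, the minimal error is nonincreasing in $\lambda$, since one can add independent noise, and \eqref{eq:I0} diverges as $\lambda\uparrow1$. Thus the minimal error tends to $0$ for all $\lambda\ge1$.
\end{rem}

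\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We work under $\bsH_1$ and write $k=k_1$. Wick products are denoted by $\wick{\cdots}$ or $\diamond$. For a centered Gaussian $\xi$, we have $\wick{e^\xi}=e^{\xi-\E\xi^2/2}$. See \cite{Jan97} for background.

\begin{defn}[Pattern]
A pattern $\Gamma$ is a finite multigraph without isolated vertices, whose vertices are divided into row vertices and column vertices. Loops and multiple edges are allowed among row vertices. A column vertex is joined only to row vertices, by simple edges, and each such edge $(i,a)$ carries a polynomial $p_{ia}$ with mean zero under $\caP$. If $\Gamma$ has $v$ vertices, we set
\[
Z_\Gamma=N^{-v/2}\sum_\iota\ \wick{\prod_{(i,j)}W_{\iota(i)\iota(j)}}\ \prod_{(i,a)}p_{ia}(X_{\iota(i)\iota(a)}).
\]
Here $\iota$ maps the row vertices injectively to $\{1,\dots,N\}$ and the column vertices injectively to $\{1,\dots,k\}$. The two products run over the two kinds of edges.
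\end{defn}

\begin{lem}\label{lem:pattern}
The variables $Z_\Gamma$ converge jointly, in law and in moments, to variables $\zeta_\Gamma$. Those with $\Gamma$ nonempty and connected are jointly centered Gaussian. If $\Gamma$ has components $\Gamma_1,\dots,\Gamma_r$, then $\zeta_\Gamma=\wick{\zeta_{\Gamma_1}\cdots\zeta_{\Gamma_r}}$.
\end{lem}

Let $\caH$ be the Gaussian Hilbert space spanned by the $\zeta_\Gamma$ with $\Gamma$ nonempty and connected. Let $\zeta_n$ correspond to the cycle with $n$ row vertices, which is a loop for $n=1$ and a double edge for $n=2$. Let $\zeta_{m,n}$ correspond to this cycle with a tail of $m$ edges. With $v_1=w_2$ and $v_n=2$ for $n\ge2$, we have $\E\zeta_n^2=nv_n$ and $\E\zeta_{m,n}^2=v_n$. Put
\[
\xi_0=\sum_{n\ge1}\frac{\theta^n}{nv_n}\zeta_n .
\]

\begin{defn}[Removal of a column vertex]\label{def:R}
For a column vertex $a$ of $\Gamma$, define $R_a\zeta_\Gamma$ as follows, with $x\sim\caP$.
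\begin{itemize}
\item If $a$ has degree at least $3$, then $R_a\zeta_\Gamma=0$.
\item If $a$ has two neighbors, with polynomials $p$ and $\tilde p$, then
\[
R_a\zeta_\Gamma=\alpha\,\E[xp(x)]\,\E[x\tilde p(x)]\sum_{m\ge1}\theta^m\zeta_{\Gamma_m}.
\]
To obtain $\Gamma_m$, delete $a$ and join its neighbors by a path of $m$ edges through new row vertices.
\item If $a$ has one neighbor $i$, with polynomial $p$, then
\[
R_a\zeta_\Gamma=\alpha\,\E[x^2p(x)]\sum_{n\ge1}\frac{\theta^n}{v_n}\zeta_{\Gamma_{0,n}}+\alpha\kappa_3\,\E[xp(x)]\sum_{m,n\ge1}\frac{\theta^{m+n}}{v_n}\zeta_{\Gamma_{m,n}}.
\]
To obtain $\Gamma_{m,n}$, delete $a$ and attach to $i$ a path of $m$ edges ending in a cycle of $n$ edges, all through new row vertices.
\end{itemize}
Let $\caK$ be the orthogonal complement in $\caH$ of all the differences $\zeta_\Gamma-R_a\zeta_\Gamma$ with $\Gamma$ connected.
\end{defn}

These series converge in $L^2$, because $\theta<1$ and the norms of the $\zeta$'s grow at most polynomially in $m$ and $n$.

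We need two notions of limit. A statistic $T$ \emph{has limit} $\xi\in\caH$ if, for each $\varepsilon>0$, some finite linear combination of connected patterns satisfies
\[
\limsup_N\Big\|T-\sum t_\Gamma Z_\Gamma\Big\|_2<\varepsilon\qquad\text{and}\qquad\Big\|\xi-\sum t_\Gamma\zeta_\Gamma\Big\|_2<\varepsilon.
\]
Next, let $G_N$ be uniformly bounded random variables. Along a subsequence, $(G_N,(Z_\Gamma))$ converges in law to some $(G,(\zeta_\Gamma))$; by linearity, countably many patterns suffice. We call $\bar G=\E[G\mid\caH]$ a \emph{limit point} of $G_N$.

The first proposition says that the data can see only the subspace $\caK$. Write $L=\dd\p_1/\dd\p_0$.

\begin{prop}\label{prop:removal}
Let $G_N=G_N(Y)$ be uniformly bounded measurable functions of $Y$, with limit point $\bar G$. Then $\bar G$ is measurable with respect to $\caK$. Along the same subsequence, $\E[G_N(Y)L(W)]\to\E[\bar G\,\wick{e^{\xi_0}}]$.
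\end{prop}

The \emph{coordinates} of $\xi\in\caH$ are $c_n=\E[\xi\zeta_n]/v_n$ and $b_{mn}=\E[\xi\zeta_{m,n}]/v_n$. Note that $\E[\xi\xi_0]=\Delta(c)$.

\begin{prop}\label{prop:norm}
If $\xi\in\caK$ has coordinates $(c,b)$, then $\E\xi^2\ge Q(c,b)$. For finite $c$ and $b$, the statistic $T(c,b)$ has a limit $\xi(c,b)\in\caK$, with coordinates $(c,b)$ and variance $Q(c,b)$.
\end{prop}

\begin{prop}\label{prop:density}
The supremum in \eqref{eq:sup} does not change if it is taken over all polynomially bounded arrays with $Q(c,b)<\infty$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $I=I(\kappa_*)$. Let $\xi_*$ be the orthogonal projection of $\xi_0$ onto $\caK$, and let $\caK_0\subset\caK$ be the closure of the space of all $\xi(c,b)$. By Propositions \ref{prop:norm} and \ref{prop:density},
\[
\E\xi_*^2=\sup_{\xi\in\caK}\frac{(\E\xi\xi_0)^2}{\E\xi^2}\le I=\sup_{\xi\in\caK_0}\frac{(\E\xi\xi_0)^2}{\E\xi^2}.
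\]
Hence $\xi_*\in\caK_0$ and $\E\xi_*^2=I$. Choose finite $(c^j,b^j)$ with $\xi^j=\xi(c^j,b^j)\to\xi_*$, and put $T^j=T(c^j,b^j)$. Then $\Delta(c^j)\to I$.

Let $\rho_i=\dd\p_{k+i+1}/\dd\p_{k+i}$. Adding an independent spike to $W$ multiplies its density by $L(W)$. Therefore $\E[G_N(Y)\rho_0]=\E[G_N(Y)L(W)]$ for every bounded $G_N$. By Proposition \ref{prop:removal}, along a subsequence,
\[
\E[G_N\rho_0]\to\E[\bar G\,\wick{e^{\xi_0}}]=\E[\bar G\,\wick{e^{\xi_*}}].
\]
Take $\chi_j(t)=\min(e^{t-I/2},j)$ and $G_N=\operatorname{sign}(\rho_0-\chi_j(T^j))$. Since $\E[G_N\chi_j(T^j)]\to\E[\bar G\chi_j(\xi^j)]$, we obtain
\[
\limsup_N\E\big|\rho_0-\chi_j(T^j)\big|\le\E\big|\wick{e^{\xi_*}}-\chi_j(\xi^j)\big|.
\]
The right side vanishes as $j\to\infty$. Thus
\begin{equation}\label{eq:onestep}
\log\rho_0-(T^j-I/2)\to0\quad\text{in probability, as $N\to\infty$ and then $j\to\infty$.}
\end{equation}
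In particular $\log\rho_0\Rightarrow\caN(-I/2,I)$, so $\p_k$ and $\p_{k+1}$ are mutually contiguous.

The same argument applies with $k+i$ in place of $k$, and with the same $(c^j,b^j)$. Hence $\p_k,\dots,\p_{k+d}$ are mutually contiguous, and the analogue of \eqref{eq:onestep} for $\rho_i$ also holds under $\p_k$. Replacing $k$ by $k+i$ in $e_n$ changes $T_n$ by $-i\theta^n+o(1)$. It changes $T_{m,n}$ by $O(N^{-1})$ times a sum over paths, whose $L^2$ norm is $O(\sqrt N)$ by Appendix \ref{app:count}. So $T^j$ changes by $-i\Delta(c^j)+o(1)$ in probability, and $\log\rho_i-\log\rho_0\to-iI$ in probability. Summing over $i$, we get
\begin{equation}\label{eq:joint}
\big(\log\caL(Y;k,k+i)\big)_{0\le i\le d}\Rightarrow\big(i\xi_*-i^2I/2\big)_{0\le i\le d},
\end{equation}
jointly with the $Z_\Gamma$. This proves the claim under $\bsH_1$, and Le Cam's third lemma gives it under $\bsH_2$. The last assertion follows from \eqref{eq:I0}.
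\end{proof}

\section{Central Limit Theorems for Spiked Wigner Matrices}\label{sec:CLT}

For Gaussian noise and i.i.d.\ spikes, the next theorem extends the variance and the mean shift in \cite[Theorem 4.2]{JCL} to extensive rank.

\begin{thm}\label{thm:CLT}
For a test function $f$, the statistic $\Tr f(M)-\E_{\p_{k_1}}\Tr f(M)$ converges in law to $\caN(0,V_{\kappa_4}(c_f))$ under $\bsH_1$, and to $\caN(d\Delta(c_f),V_{\kappa_4}(c_f))$ under $\bsH_2$. Moreover, $\sup_f\Delta(c_f)^2/V_{\kappa_4}(c_f)=I(\kappa_4)$.
\end{thm}

The proof is in Appendix \ref{app:LSS}.

\begin{thm}\label{thm:CLT2}
For finite $c$ and $b$, the statistic $T(c,b)$ converges in law to $\caN(0,Q(c,b))$ under $\bsH_1$, and to $\caN(d\Delta(c),Q(c,b))$ under $\bsH_2$.
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:norm}, \eqref{eq:joint} and Le Cam's third lemma. Since $\xi(c,b)\in\caK$, the shift is $d\,\E[\xi(c,b)\xi_*]=d\,\E[\xi(c,b)\xi_0]=d\Delta(c)$.
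\end{proof}

\section{Conclusion and Future Works}\label{sec:end}

We determined the optimal error for testing the number of spikes, for ranks up to order $N$ and every SNR below $\lambda_c$. At extensive rank the error depends on the prior, and for a skewed prior it can be strictly smaller than that of any test based on thresholding an LSS.

We have not located the threshold for reliable detection when $\alpha>0$. The other spikes act as additional noise, so we expect Theorem \ref{thm:main} to remain true somewhat beyond $\lambda_c$ in that case. Non-Gaussian noise and a closed form for the constant $J$ are also left open.

\appendix

\section{Analysis of the removal of one spike}\label{app:LR}

\begin{nrem}
The letter $C$ denotes a positive constant independent of $N$, whose value may change. In this appendix, $x$ and $x'$ are independent vectors with law $\caP^{\otimes N}$, and $R=N^{-1}\sum_ix_ix_i'$. We write $\E_x$ for the expectation over $x$ alone.
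\end{nrem}

For symmetric matrices, let $\langle A,A'\rangle=\sum_{i<j}A_{ij}A'_{ij}+w_2^{-1}\sum_iA_{ii}A'_{ii}$. Set
\[
A_x=\frac{\theta xx^T}{\sqrt N},\qquad \ell_x(W)=\exp\big(\langle W,A_x\rangle-\tfrac12\langle A_x,A_x\rangle\big).
\]
Then $L=\E_x\ell_x$, and $\langle A_x,A_{x'}\rangle=\lambda NR^2/2+O(1)$ uniformly in $x,x'$. The component of $\ell_x$ in the $j$-th Wiener chaos is
\begin{equation}\label{eq:chaos}
\ell_{x,j}=\frac{\wick{\langle W,A_x\rangle^j}}{j!}=\Big(\frac\theta{\sqrt N}\Big)^j\sum_{|\gamma|=j}\frac{x^\gamma\,\wick{W^\gamma}}{\sigma(\gamma)}.
\end{equation}
Here $\gamma$ runs over the multigraphs on $\{1,\dots,N\}$ with $j$ edges. If $\gamma_e$ are the edge multiplicities, then
\[
W^\gamma=\prod_eW_e^{\gamma_e},\qquad x^\gamma=\prod_ix_i^{\deg_\gamma(i)},\qquad \sigma(\gamma)=w_2^{\#\text{loops}}\prod_e\gamma_e!=\E(\wick{W^\gamma})^2.
\]
Let $\ell_{x,\le n}=\sum_{j\le n}\ell_{x,j}$.

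\subsection{Preliminary bounds}

The second moment of $L$ may diverge below $\lambda_c$. We therefore bound the terms of high degree in $L^1$.

\begin{lem}\label{lem:high}
Let $n=\lfloor\sqrt N\rfloor$. For every measurable $\varphi$ with $|\varphi|\le1$,
\[
\E\big|\E_x[\varphi(x)(\ell_x-\ell_{x,\le n})]\big|\le Ce^{-N^{1/3}/C}.
\]
\end{lem}

\begin{proof}
Let $\tau\ge1$ satisfy $\tau^2\lambda<\lambda_c$. Since relative entropy is nonnegative, $\E\log L(W+\tau A_x)$ is at most the divergence of the law of $W+\tau A_x$ from $\p_0$. This is $o(N)$ by \eqref{eq:KL}. The function $\log L(W+\tau A_x)$ is $O(\sqrt N)$-Lipschitz in $W$, and it changes by $O(1)$ when one $x_i$ changes. Gaussian concentration and the bounded differences inequality give, for each $\eta>0$,
\begin{equation}\label{eq:conc}
\p\big(L(W+\tau A_x)>e^{\eta N}\big)\le Ce^{-N/C}.
\end{equation}

By Bernstein's inequality, we can fix $\delta>0$ such that
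\begin{equation}\label{eq:bern}
\p(|R|>t)\le2e^{-(1+\lambda)Nt^2/4}\qquad(0\le t\le\delta).
\end{equation}
Fix $\tau>1$ with $\tau^2\lambda<\lambda_c$, put $\eta=(\tau-1)\lambda\delta^2/5$, and let
\[
\caB_x=\big\{W:\ \E_{x'}[\ell_{x'}(W)\one_{\{|R|>\delta\}}]>e^{-\eta N}\big\}.
\]
We have $\ell_{x'}(W+\tau A_x)=\ell_{x'}(W+A_x)e^{(\tau-1)\langle A_x,A_{x'}\rangle}$. So for large $N$, the event $W+A_x\in\caB_x$ implies $L(W+\tau A_x)>e^{\eta N}$. This proves the first of the bounds
\begin{equation}\label{eq:bad}
\p(W+A_x\in\caB_x)\le Ce^{-N/C},\qquad \p(W+A_x+A_{x'}\in\caB_x)\le Ce^{-N/C}.
\end{equation}
The second probability equals $\E[L(W)\one_{\caB_x}(W+A_x)]$, which is at most
\[
e^{\eta'N}\p(W+A_x\in\caB_x)+\p\big(L(W+A_{x'})>e^{\eta'N}\big).
\]
Taking $\eta'$ small and using \eqref{eq:conc} with $\tau=1$ proves the second bound.

Let $\tilde\ell_x=\ell_x\one_{\caB_x^c}$. By \eqref{eq:bad}, it suffices to bound the second moment of $\E_x[\varphi(\tilde\ell_x-\ell_{x,\le n})]$. Let $\exp_n$ be the Taylor polynomial of $\exp$ of degree $n$. Then
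\[
\E_W[\ell_x\ell_{x',\le n}]=\E_W[\ell_{x,\le n}\ell_{x',\le n}]=\exp_n\langle A_x,A_{x'}\rangle,
\]
so that second moment is at most
\begin{equation}\label{eq:second}
\E_{x,x'}\big|\E_W[\tilde\ell_x\tilde\ell_{x'}]-\exp_n\langle A_x,A_{x'}\rangle\big|+2\,\E\big[\ell_x\one_{\caB_x}|\ell_{x',\le n}|\big].
\end{equation}
The binomial formula for Wick powers gives $\|\ell_{x',\le n}(W+A_x)\|_2\le(CN)^n=e^{o(N)}$. By the Cauchy--Schwarz inequality and \eqref{eq:bad}, the last term of \eqref{eq:second} is exponentially small. We split the first term into three regions.

On $\{|R|>\delta\}$, the product $\tilde\ell_x\tilde\ell_{x'}$ contributes at most $e^{-\eta N}$ by the definition of $\caB_x$. The polynomial contributes at most $e^{o(N)}\p(|R|>\delta)$.

On $\{N^{-1/3}<|R|\le\delta\}$, both quantities are bounded by $Ce^{\lambda NR^2/2}$. Since $\lambda<1$, the contribution is at most $Ce^{-N^{1/3}/C}$ by \eqref{eq:bern}.

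On $\{|R|\le N^{-1/3}\}$, we have $|\langle A_x,A_{x'}\rangle|\le N^{1/3}+C$. There the polynomial differs from $e^{\langle A_x,A_{x'}\rangle}=\E_W[\ell_x\ell_{x'}]$ by $O(e^{-\sqrt N})$. Also
\[
0\le\E_W[\ell_x\ell_{x'}-\tilde\ell_x\tilde\ell_{x'}]\le e^{\langle A_x,A_{x'}\rangle}\,\p_W\big(W+A_x+A_{x'}\in\caB_x\cup\caB_{x'}\big).
\]
The expectation of the right side over this region is exponentially small by \eqref{eq:bad}.
\end{proof}

Fix $m\ge0$ and mean-zero polynomials $p_1,\dots,p_m$. Put $N_m=N$ for $m\ge1$ and $N_0=1$. For a deterministic array $B$ indexed by $m$-tuples of distinct indices, with Euclidean norm $\|B\|$, let
\[
\varphi_B(x)=\sqrt{N_m}\sum_{i_1,\dots,i_m}B_{i_1\dots i_m}\,p_1(x_{i_1})\cdots p_m(x_{i_m}).
\]
For $m=0$, this is just a number $B$.

\begin{lem}\label{lem:tail}
There are numbers $\varepsilon(N,D)$, with $\lim_{D\to\infty}\limsup_{N\to\infty}\varepsilon(N,D)=0$, such that for all $B$,
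\[
\E\big|\E_x[\varphi_B(\ell_x-\ell_{x,\le D})]\big|\le\varepsilon(N,D)\|B\|.
\]
\end{lem}

\begin{proof}
Assume $\|B\|=1$. Then $|\varphi_B|\le CN^{(m+1)/2}$, so Lemma \ref{lem:high} handles the degrees above $\sqrt N$. Since $\lambda<1$, it remains to prove that
\begin{equation}\label{eq:aj}
a_j:=\E\big(\E_x[\varphi_B\ell_{x,j}]\big)^2\le Cj^{m+3}\lambda^je^{CjN^{-1/4}}\qquad(1\le j\le\sqrt N).
\end{equation}

By \eqref{eq:chaos}, $a_j=(\lambda/N)^j\sum_{|\gamma|=j}(\E[\varphi_Bx^\gamma])^2/\sigma(\gamma)$. Only tuples of vertices covered by $\gamma$ contribute to $\E[\varphi_Bx^\gamma]$, and there are at most $(2j)^m$ of them. Put $y_i=x_ix_i'$ and
\[
[F]=\E\Big[F(y)\prod_{s=1}^mp_s(x_s)p_s(x_s')\Big].
\]
The value of $[\,\cdot\,]$ on a monomial is a square. Hence $[\,\cdot\,]$ is monotone for the coefficientwise order $\preceq$ on power series in $y$. By the Cauchy--Schwarz inequality and permutation symmetry,
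\[
a_j\le N_m(2j)^m\lambda^j\Big[N^{-j}\sum_{|\gamma|=j}\frac{y^\gamma}{\sigma(\gamma)}\Big].
\]
Let $S_1=\sum_iy_i$, $S_2=\sum_iy_i^2/(Nw_2)$ and $t_i=\sqrt{2\max(i,1)/N}$. The multinomial theorem and Stirling's formula give
\[
N^{-j}\sum_{|\gamma|=j}\frac{y^\gamma}{\sigma(\gamma)}\preceq\frac1{j!}\Big(\frac{S_1^2}{2N}+S_2\Big)^j
\preceq\sum_{i=0}^j\frac{(2i)!}{i!\,(2Nt_i^2)^i}\cosh(t_iS_1)e^{S_2}
\preceq C\sum_{i=0}^je^{-i}\cosh(t_iS_1)e^{S_2}.
\]
For $t=\pm t_i$ we have $N^{-1/2}\le|t|\le2N^{-1/4}$. By independence, $[e^{tS_1+S_2}]=\omega(t)^{N-m}\prod_s\pi_s(t)$, where the one-coordinate expectations satisfy
\[
\omega(t)=1+\tfrac12t^2+O(|t|^3+N^{-1}),\qquad \omega(t)-\omega(-t)=O(|t|^3),\qquad \pi_s(t)=t\,(\E[x_1p_s(x_1)])^2+O(t^2).
\]
In particular, $\omega(t)^{N-m}\le Ce^{i+CiN^{-1/4}}$. For $m\ge2$, the product of the $\pi_s$ is $O(t^2)$. For $m=1$, the part of $\pi_1(t)\omega(t)^{N-1}$ that is even in $t$ is $O(t^2+Nt^4)e^{i+CiN^{-1/4}}$. So for every $m\ge0$,
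\[
N_m[\cosh(t_iS_1)e^{S_2}]\le C(i+1)^2e^{i+CiN^{-1/4}}.
\]
Summing over $i$ proves \eqref{eq:aj}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:removal}}

\emph{Step 1: the limit of $L(W)$.}
In $\E_x\ell_{x,j}$, only multigraphs without vertices of degree $1$ survive. A multigraph type with $\nu$ vertices contributes $O(N^{(\nu-j)/2})$ times its pattern statistic. So only disjoint unions of cycles remain in the limit. The union of $r_n$ cycles of length $n$, for $n\ge1$, has coefficient $\prod_n(\theta^n/(nv_n))^{r_n}/r_n!$. By Lemma \ref{lem:pattern}, $\E_x\ell_{x,j}$ thus converges to the part of $\wick{e^{\xi_0}}$ with $j$ edges. Together with Lemma \ref{lem:tail} for $m=0$, this proves the second assertion.

If $\alpha=0$, then $\caK=\caH$ and we are done. Assume $\alpha>0$ and $|G_N|\le1$. Let $x$ be the last column of $X$, let $X'$ consist of the other columns, and put $Y'=Y-A_x$. Computing a pattern statistic from $X'$ instead of $X$ changes it by $o(1)$ in $L^2$. Pass to a further subsequence along which $G_N(Y')$ has a limit point $\bar G'$.

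\emph{Step 2: coefficients that depend on $W$.}
Let $B=B(W,X')$ be an array with $\E\|B\|^2=O(1)$, whose entries lie in the $r$-th chaos of $W$ for each value of $X'$. We claim that
\begin{equation}\label{eq:expand}
\lim_{D\to\infty}\limsup_{N\to\infty}\Big|\E[G_N(Y)\varphi_B(x)]-\E\big[G_N(Y')\,\E_x[\varphi_B(x)\diamond\ell_{x,\le D}]\big]\Big|=0,
\end{equation}
where $\diamond$ is the Wick product in $W$.

Fix $s\in(0,1)$ with $\lambda/(1-s)<\lambda_c$. Write $W=\sqrt{1-s}\,W'+\sqrt s\,W''$, where $W'$ and $W''$ are independent and have the law of $W$. For any multigraphs $\gamma,\gamma'$,
\begin{equation}\label{eq:mehler}
\E\big[\wick{(W'')^\gamma}\ \wick{(W')^{\gamma'}}\ \big|\ W\big]=s^{|\gamma|/2}(1-s)^{|\gamma'|/2}\,\wick{W^{\gamma+\gamma'}}.
\end{equation}
Hence, in the first expectation of \eqref{eq:expand}, we may replace $B(W,X')$ by $s^{-r/2}B(W'',X')$. Given $(W'',X')$, this array is deterministic, and $G_N(Y)$ is a bounded function of $W'+A_x/\sqrt{1-s}$. Remove this shift by a change of measure, and apply Lemma \ref{lem:tail} with SNR $\lambda/(1-s)$. The error is at most $s^{-r/2}\varepsilon(N,D)\E\|B\|$. By \eqref{eq:mehler}, the truncated expansion is exactly the second expectation in \eqref{eq:expand}.

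\emph{Step 3: the leading terms.}
Let $a$ be a column vertex of degree $m$ in a pattern $\Gamma$, not necessarily connected, with $v$ vertices. The columns of $X$ are exchangeable and $Y$ is symmetric in them. Therefore
\[
\E[G_N(Y)Z_\Gamma]=\frac kN\,\E[G_N(Y)\varphi_B(x)].
\]
Here $B_{i_1\dots i_m}$ is $N^{-(v-1)/2}$ times the sum, over the labelings of $\Gamma-a$ that send the neighbors of $a$ to $i_1,\dots,i_m$, of the corresponding products in $(W,X')$. Two such products are orthogonal unless they use the same sets of labels, so $\E\|B\|^2=O(1)$.

By \eqref{eq:chaos}, $\E_x[\varphi_B\diamond\ell_{x,j}]$ is a finite linear combination of statistics of patterns $(\Gamma-a)\cup\gamma$. Suppose that $\gamma$ has $\nu$ new vertices and covers $\nu'$ old vertices other than the neighbors of $a$. The coefficient is then $O(N^{(1-j+\nu)/2})$. It vanishes unless each neighbor of $a$ has degree at least $1$ in $\gamma$, and each other vertex of $\gamma$ has degree at least $2$. Thus $2j\ge m+2\nu+2\nu'$. It follows that the coefficient is bounded, and that it tends to $0$ unless $\nu=j-1$, $\nu'=0$ and $m\le2$. In the remaining cases, $\gamma$ consists of disjoint cycles on new vertices and one more component:
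\begin{itemize}
\item If $m=2$, both neighbors have degree $1$ and all other degrees are $2$. The component is a path between the neighbors.
\item If $m=1$ and the neighbor has degree $2$, the component is a cycle through it.
\item If $m=1$ and the neighbor has degree $1$, exactly one new vertex has degree $3$. The component is a lollipop whose leaf is the neighbor.
\end{itemize}
The expectation over $x$ produces the moments that appear in Definition \ref{def:R}. For an attached cycle of length $n$, the weight $\sigma(\gamma)$ and the number of labelings together produce the factor $1/v_n$. The disjoint cycles have the coefficients found in Step 1. Letting $N\to\infty$ and then $D\to\infty$ in \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:id1}
\E[\bar G\zeta_\Gamma]=\E\big[\bar G'\,\big(R_a\zeta_\Gamma\diamond\wick{e^{\xi_0}}\big)\big],
\end{equation}
where $\diamond$ is now the Wick product over $\caH$. The series in $j$ converges in $L^2$, as its terms decay geometrically.

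Next apply \eqref{eq:expand} with $m=0$, taking for $B$ the statistic of an arbitrary pattern $\Gamma'$ computed from $(W,X')$. The coefficients are $O(N^{(\nu-j)/2})$ with $j\ge\nu+\nu'$, so only disjoint cycles on new vertices remain. This gives
\begin{equation}\label{eq:id2}
\E[\bar G\zeta_{\Gamma'}]=\E\big[\bar G'\,\big(\zeta_{\Gamma'}\diamond\wick{e^{\xi_0}}\big)\big].
\end{equation}

\emph{Step 4: conclusion.}
Wick multiplication by $\wick{e^{\xi_0}}$ is continuous from any fixed chaos to $L^2$. So \eqref{eq:id2} also holds with $R_a\zeta_\Gamma$ in place of $\zeta_{\Gamma'}$. Comparing with \eqref{eq:id1}, we find $\E[\bar G(\zeta_\Gamma-R_a\zeta_\Gamma)]=0$. The components of $\Gamma$ that do not contain $a$ are arbitrary. Hence $\bar G$ is orthogonal to every Wick product of elements of $\caH$ with a factor in $\caH\ominus\caK$. By the chaos decomposition, $\bar G$ is measurable with respect to $\caK$. \qed

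\section{Proofs of the central limit theorems}\label{app:CLT}

\subsection{Proof of Lemma \ref{lem:pattern}}

Expand $\E[Z_{\Gamma_1}\cdots Z_{\Gamma_r}]$, and group the terms according to which vertices receive equal labels. If a label is used only once, the expectation vanishes. By the normalization, only pairings of the vertices contribute in the limit. In a pairing with nonzero expectation, each edge coincides with an edge of another factor. So the pairing maps each connected component isomorphically onto a component of another factor.

The limit is therefore the diagram formula for moments of Wick products of Gaussian variables. The covariance of two connected patterns with $q$ column vertices is
\[
\E[\zeta_\Gamma\zeta_{\Gamma'}]=\alpha^q\,\sigma(\gamma)\sum_{\pi}\prod_{(i,a)}\E\big[p_{ia}(x)\,p'_{\pi(i)\pi(a)}(x)\big].
\]
Here $\gamma$ is the multigraph of $\Gamma$ on its row vertices, $p'$ denotes the polynomials of $\Gamma'$, and $\pi$ runs over the vertex bijections that preserve types and edge multiplicities. The method of moments proves the claim for connected patterns. The same formula shows that $Z_\Gamma$ minus the Wick polynomial of the statistics of its components tends to $0$ in $L^2$. \qed

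\subsection{Proof of Proposition \ref{prop:norm}}\label{app:count}

We begin with two observations.
\begin{itemize}
\item[(a)] If a function $T$ of $Y$ has limit $\xi$, then $\xi\in\caK$. This follows from Proposition \ref{prop:removal} applied to $\tanh T$.
\item[(b)] Call the projection of $\xi$ onto the span of the patterns without column vertices its \emph{noise part}. An element of $\caK$ is determined by its noise part. This follows from $\E[\xi\zeta_\Gamma]=\E[\xi R_a\zeta_\Gamma]$ by induction on the number of column vertices.
\end{itemize}

\emph{Step 1: the limit of $T(c,b)$.}
Consider the sum of $\prod_eM_e$ over the injective labelings of a path, cycle or lollipop with $v$ vertices and $E$ edges. Substitute
\[
M_{ij}=N^{-1/2}W_{ij}+\theta N^{-1}\sum_aX_{ia}X_{ja},
\]
and group the terms according to which column labels agree. Split each resulting power of an entry into its mean and its centered part. In a given term, call a vertex \emph{active} if it meets a centered factor. The centered factors form a pattern $\Gamma$. The mean of $W_{ij}^2$, which occurs only when $n=2$, is cancelled exactly by the term $N^{-1}$ of $e_2$, and we discard it.

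Suppose that a term has $s$ signal edges, $q$ distinct columns, $q_0$ inactive columns and $r$ inactive row vertices. Summing over the inactive labels shows that it equals $Z_\Gamma$ times a convergent coefficient times
\begin{equation}\label{eq:power}
N^{(v-E+q+q_0+r-s)/2}.
\end{equation}
In a nonzero term, no entry to the first power is replaced by its mean. Since all degrees are at most $3$, the edges at an inactive row vertex are signal edges with a common column. Similarly, the edges of an inactive column form exactly the cycle.

Suppose first that $q_0=0$. Merge signal edges into classes whenever they meet at an inactive row vertex. If the vertex of degree $3$ is treated last, each such vertex lowers the number of classes by at least one. Therefore $q\le s-r$. So \eqref{eq:power} is $O(\sqrt N)$ for a path, and $O(1)$ for a cycle or a lollipop.

In the latter case, a term survives in the limit only if each column is a single class. We claim that $\Gamma$ is then connected. If a mean were taken at an active row vertex, that vertex would have degree $3$, and two of its edge ends would belong to a class not merged there. That class would be the whole cycle, and its column would be inactive, contrary to $q_0=0$. So means are taken only at inactive row vertices. Each of these has a single neighbor in the graph of rows and columns, and deleting them leaves this graph connected.

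Suppose next that $q_0=1$. In $T_n$, this term is cancelled by $e_n$. In $T_{m,n}$, if the tail uses $q'$ columns, the cycle contributes $(k-q')\theta^nN^{-n}$. After $e_n$ is subtracted, what remains is $O(N^{-1})$ times a path term, which tends to $0$ in $L^2$.

Hence $T_n$ and $T_{m,n}$ have limits in $\caH$, which lie in $\caK$ by (a). The only surviving term without column vertices has $W$ on all edges. So the noise parts are $\zeta_n$ and $\zeta_{m,n}$, and $\xi(c,b)$ has coordinates $(c,b)$.

\emph{Step 2: the variance.}
Let $\xi\in\caK$ have coordinates $(c,b)$. Choose the edge polynomials among the orthonormal polynomials $p_1(x)=x,p_2,\dots$ of $\caP$. The nonzero $\zeta_\Gamma$, one for each isomorphism class of connected patterns, then form an orthogonal basis of $\caH$. Encode an edge between row vertices by the letter $g$. Encode a passage through a column vertex of degree $2$, with both polynomials equal to $x$, by the letter $h$. Any other polynomials at such a vertex give $\E[\xi\zeta_\Gamma]=0$. Repeated use of $\E[\xi\zeta_\Gamma]=\E[\xi R_a\zeta_\Gamma]$ gives the following contributions $(\E\xi\zeta_\Gamma)^2/\E\zeta_\Gamma^2$ to Parseval's identity.
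\begin{itemize}
\item \emph{Cycles.} The loop contributes $w_2c_1^2$. If a cycle is encoded by $l$ different words $u$, with $|u|\ge2$, then $\E\xi\zeta_\Gamma=2\alpha_uc(u)$ and $\E\zeta_\Gamma^2=2|u|\alpha_u/l$. Each word thus contributes $2\alpha_uc(u)^2/|u|$.
\item \emph{Lollipops whose leaf and junction are row vertices.} Let $u$ encode the tail, and let $u'$ encode the cycle read from the junction. If $u'=g$, the contribution is $w_2\alpha_ub(u,g)^2$. If $|u'|\ge2$, then $\E\xi\zeta_\Gamma=2\alpha_u\alpha_{u'}b(u,u')$ and $\E\zeta_\Gamma^2=2\alpha_u\alpha_{u'}/l$, where $l\in\{1,2\}$ is the number of distinct readings of the cycle. Each pair $(u,u')$ contributes $2\alpha_u\alpha_{u'}b(u,u')^2$.
\item \emph{Paths from a row leaf to a column leaf.} Such a path consists of a word $u$, possibly empty, followed by an edge with polynomial $p$. Then $\E\zeta_\Gamma^2=\alpha\alpha_u$ and $\E\xi\zeta_\Gamma=\alpha\alpha_u\E[p(x)P_u(x)]$, where
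\[
P_u(x)=\begin{cases}(x^2-1)\,b(u,h)+\kappa_3x\,b(uh,h),&|u|\ge1,\\ (x^2-1)\,c(h)+\kappa_3x\,b(h,h),&|u|=0.\end{cases}
\]
The sum over $p$ contributes $\alpha\alpha_u\E P_u(x)^2$.
\end{itemize}
Since $\E(x^2-1)^2=\kappa_4+2$ and $\E[x(x^2-1)]=\kappa_3$, these terms add up to $Q(c,b)$. Thus $\E\xi^2\ge Q(c,b)$.

For $\xi=\xi(c,b)$, a pattern contributes only if removing all its column vertices can produce a cycle or a lollipop. Removing a column vertex of degree $2$ preserves the homeomorphism type. Removing a column leaf adds one independent cycle and keeps all other leaves, except when the pattern is a single edge. So a contributing pattern is either a cycle or lollipop without column leaves, or a tree with one column leaf and one other leaf. These are the patterns listed above, and equality holds. \qed

\subsection{Proof of Theorem \ref{thm:CLT}}\label{app:LSS}

\emph{Polynomials.}
Expand $\Tr M^l$ as a sum over closed walks, counting a signal step as two steps through a column vertex. Split the powers of entries into means and centered parts as above. Consider a nonconstant term with $t$ steps and $v$ vertices, whose pattern has $v_a$ vertices and $r\ge1$ components. Its coefficient is $O(N^{v-v_a/2-t/2})$.

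Extend a spanning forest of the pattern to a spanning tree of the graph of the walk. Each of the $v-1-(v_a-r)$ added edges is traversed at least twice. If the graph is not a tree, there is at least one further step. If it is a tree, each edge of the pattern is also traversed at least twice. In both cases,
\[
t\ge(v_a-r)+2(v-1-v_a+r)+1=2v-v_a+r-1 .
\]
So the coefficient is bounded, and the term survives only if $r=1$ and equality holds. This leaves two possibilities. In the first, the graph is a tree, all edges are traversed twice, and exactly one is centered. In the second, the graph has one cycle, the centered edges are traversed once, and the others twice. By parity of the degrees, the centered edges then form the cycle. Thus $\Tr M^l-\E\Tr M^l$ has a limit, which lies in $\caK$ by (a), and its noise part is a combination of the $\zeta_n$.

A walk contributing to $\zeta_n$ makes $n$ steps around the cycle, separated by excursions along doubly traversed trees. Let $m_j$ be the total limiting weight of the excursions with $j$ factors of $M$, and let $\tilde g=\sum_jm_jz^{-j-1}$. Decomposing an excursion at its returns to the root gives
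\[
1/\tilde g=z-\tilde g-\alpha\theta\sum_{i\ge0}(\theta\tilde g)^i,
\]
where the sum accounts for a column vertex with $i$ children. Hence $\tilde g=g(z)$. By cyclic symmetry, the coefficient of $\zeta_n$ is $l/n$ times the coefficient of $z^{-l}$ in $g(z)^n$. For a polynomial $f$, it is therefore
\[
\frac1n\cdot\frac1{2\pi\ii}\oint f'(z)g(z)^n\,\dd z=\frac{(c_f)_n}{n}.
\]
By (b), the centered $\Tr f(M)$ has limit $\xi(c_f,0)$, whose variance is $V_{\kappa_4}(c_f)$. For $f(z)=z^l$ we have $(c_f)_l=l$ and $(c_f)_n=0$ for $n>l$. So every finite sequence equals $c_f$ for some polynomial $f$.

\emph{General test functions.}
We first show that, for compactly supported $f\in C^2$,
\begin{equation}\label{eq:ES}
\Var\Tr f(M)\le C(\|f'\|_\infty+\|f''\|_\infty)^2.
\end{equation}
Normalize $\|f'\|_\infty+\|f''\|_\infty=1$. The Gaussian Poincar\'e inequality bounds the variance in $W$. Resampling $X_{ia}$ changes $M$ by a matrix $A$ with $\Tr A^2\le C/N$, and
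\[
|\Tr f(M+A)-\Tr f(M)-\Tr f'(M)A|\le\Tr A^2 .
\]
So $\Tr f(M)$ changes by at most $CN^{-1}(|(f'(M)X)_{ia}|+1)$. The squares of these bounds sum to $O(k/N)$, and the Efron--Stein inequality gives \eqref{eq:ES}.

By the standard norm bound for sub-Gaussian matrices \cite[Section 4.4]{Ver}, there is $K$ with $\Sigma\subset[-K,K]$ and $\p(\|M\|>K)\le Ce^{-N/C}$. Take polynomials $f_j\to f$ in $C^2[-K-1,K+1]$. Apply \eqref{eq:ES} to $f-f_j$ times a smooth cutoff that equals $1$ on $[-K,K]$ and is supported in the larger interval. This gives $\lim_j\limsup_N\Var\Tr(f-f_j)(M)=0$. Hence $\xi(c_{f_j},0)$ converges in $\caK$, and its limit is the limit of the centered $\Tr f(M)$. The sequence $c_{f_j}$ is Cauchy for the norm $V_{\kappa_4}^{1/2}$, and it converges entrywise to $c_f$ by \eqref{eq:cf}. So it converges to $c_f$ in that norm.

This proves the claim under $\bsH_1$ and the formula for the supremum. The claim under $\bsH_2$ follows as in Theorem \ref{thm:CLT2}. \qed

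\section{Proofs of Proposition \ref{prop:density} and Theorem \ref{thm:closed}}\label{app:complex}

For $\alpha=0$, the form $Q$ is a weighted sum of the squares of the entries, and Proposition \ref{prop:density} is immediate. We assume $\alpha>0$. Let $z(g)$ denote the right side of \eqref{eq:z}, and set
\[
a(g,\tilde g)=g\tilde g+\alpha h(g)h(\tilde g),\qquad \Omega=\{g:\ |g|^2+\alpha|h(g)|^2<1\}.
\]
A direct computation gives
\begin{equation}\label{eq:kernel}
1-a(g,\tilde g)=\frac{z(g)-z(\tilde g)}{1/g-1/\tilde g}.
\end{equation}

\subsection{The spectral domain}

\begin{lem}\label{lem:domain}
\begin{itemize}
\item[(i)] The domain $\Omega$ is star-shaped with analytic boundary. Its closure lies in the open unit disc, and in $s\Omega$ for every $s>1$.
\item[(ii)] The function $z$ maps $\Omega$ conformally onto the complement of a compact interval $\Sigma$ in the Riemann sphere.
\item[(iii)] Near $\Sigma$, the inverse $g(z)$ is a root of a monic quadratic whose coefficients are holomorphic in a full neighborhood of $\Sigma$.
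\item[(iv)] The function $\psi(z)=\Psi(1/g(z))$ extends holomorphically across $\Sigma$. It is real and strictly monotone on $\Sigma$, with $\psi<\Psi(\theta)$ there.
\end{itemize}
\end{lem}

\begin{proof}
Since $\theta<1$, the function $|h(g)|=\theta/|1/g-\theta|$ has positive radial derivative for $0<|g|\le1$. This proves (i).

We have $|a(g,\tilde g)|<1$ for $g\in\Omega$ and $\tilde g\in\overline\Omega$. By \eqref{eq:kernel}, $z$ is injective on $\Omega$, and $z(\Omega)$ is disjoint from $\Sigma:=z(\partial\Omega)$. Taking $\tilde g=\bar g$ in \eqref{eq:kernel} shows that $\Sigma$ is real, so it is an interval. The open set $z(\Omega)$ has its boundary in $\Sigma$, and the complement of $\Sigma$ is connected. This proves (ii).

For $t\in\Sigma$, the cubic equation $z(g)=t$ has a root in $(1/\theta,\infty)$. It also has two roots on $\partial\Omega$, which are a conjugate pair or, by \eqref{eq:kernel}, a real double root. So for $t$ near $\Sigma$, exactly two roots lie in the unit disc. Their symmetric functions are holomorphic in $t$, which proves (iii).

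The domain $\caD$ is the complement of the image of $\overline\Omega$ under $g\mapsto1/g$. Let $\phi$ be its Riemann map onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. We may take $\Psi=\phi'(0)(\phi+1/\phi)$. This function extends across the analytic curve $\partial\caD$ and commutes with conjugation. It is real on $\partial\caD$ and injective on the upper half of $\partial\caD$. The reflection principle and $\phi(\theta)\in(0,1)$ now give (iv).
\end{proof}

For $\beta\in\{0,1\}$, let
\[
K_\beta(g,\tilde g)=\sum_{j\ge1}\frac{a(g,\tilde g)^j}{j^\beta}=\sum_{|u|\ge1}\frac{\alpha_u}{|u|^\beta}u(g)u(\tilde g),\qquad
\|c\|_\beta^2=\sum_{|u|\ge1}\frac{\alpha_u}{|u|^\beta}c(u)^2 .
\]
Let $\caS_\beta$ be the Hilbert space of polynomially bounded sequences with $\|c\|_\beta<\infty$. It is complete by Fatou's lemma, because its squared norm dominates $\sum_nc_n^2/n^\beta$.

For $f$ holomorphic near $\Sigma$, decompose $F(w)=f(z(1/w))$ near $\partial\caD$ as $F_{\rm in}+F_{\rm out}$. Here $F_{\rm in}$ is holomorphic near $\overline\caD$, while $F_{\rm out}$ is holomorphic outside $\caD$ and vanishes at infinity. Write $z=z(g)$, $w=1/g$ and $\tilde w=1/g(\tilde z)$. By \eqref{eq:kernel}, $K_1(g,g(\tilde z))=\log\frac{w-\tilde w}{z-\tilde z}$. For small $g$ and a contour close to $\Sigma$, integration by parts gives
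\begin{equation}\label{eq:out}
\frac1{2\pi\ii}\oint f'(\tilde z)K_1(g,g(\tilde z))\,\dd\tilde z
=\frac1{2\pi\ii}\oint\frac{F(\tilde w)}{w-\tilde w}\dd\tilde w-\frac1{2\pi\ii}\oint\frac{f(\tilde z)}{z-\tilde z}\dd\tilde z=F_{\rm out}(1/g).
\end{equation}

\subsection{Proof of Proposition \ref{prop:density}}

\begin{lem}\label{lem:dense}
Finite sequences are dense in $\caS_0$ and in $\caS_1$.
\end{lem}

\begin{proof}
Let $c\in\caS_\beta$ be orthogonal to all finite sequences, and put $c_0=0$. We show that $c=0$.

\emph{Step 1: $c$ acts on functions holomorphic near $\overline\Omega$.}
For $r\in(\lambda,1)$, consider the complex sequences $(y_n)_{n\ge0}$ with $\sum r^n|y_n|^2<\infty$ and
\[
\|y\|^2=\sum_{|u|\ge0}r^{|u|}\alpha_u|y(u)|^2<\infty,\qquad\text{where } y(u)=\sum_{n\ge0}y_nu_n .
\]
They form a Hilbert space that contains $c$. The shift $(Sy)_n=y_{n+1}$ has norm at most $r^{-1/2}<1/\theta$. Sorting the words by their first letter gives
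\[
r\big(\|Sy\|^2+\alpha\|h(S)y\|^2\big)\le\|y\|^2 .
\]
Hence every approximate eigenvalue $t$ of $S$ satisfies $r(|t|^2+\alpha|h(t)|^2)\le1$. In particular, this holds on the boundary of the spectrum.

Given $s>1$, take $r$ so close to $1$ that all such $t$ lie in $s\Omega$. The complement of $s\Omega$ is connected and unbounded, so the whole spectrum lies in $s\Omega$. The holomorphic functional calculus then gives, for every polynomial $P$,
\[
|c(P)|=|(P(S)c)_0|\le C_s\sup_{s\Omega}|P|.
\]
By Runge's theorem, $c$ extends continuously to the functions holomorphic near $\overline\Omega$. The extension agrees with the original definition on words, since their Taylor series converge uniformly on the unit disc.

\emph{Step 2: $c$ annihilates the kernel.}
For $\tilde g$ in a compact subset of $\Omega$, the series $K_\beta(\cdot,\tilde g)$ converges uniformly near $\overline\Omega$. So $\tilde g\mapsto c(K_\beta(\cdot,\tilde g))$ is holomorphic on $\Omega$. Its $n$-th Taylor coefficient is the inner product of $c$ with the $n$-th unit sequence, which is $0$. Since $\Omega$ is connected, the function vanishes identically.

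It now suffices to write each $g^n$, $n\ge1$, as an integral of $K_\beta(g,\cdot)$ over a contour in $\Omega$. By analytic continuation, we only need to do so for small $g$.

\emph{Step 3: representation of the monomials.}
For $\beta=1$, take $f=\psi^n$ in \eqref{eq:out}. Then $F_{\rm out}$ is the principal part of $\Psi^n$ at $0$. As a function of $g$, it is a monic polynomial of degree $n$ without constant term. Linear combinations give all $g^n$.

For $\beta=0$, Lemma \ref{lem:domain}(iii) lets us write $g(z)^{n+1}=A(z)g(z)+B(z)$, with $A$ and $B$ holomorphic near $\Sigma$. By \eqref{eq:kernel} and Cauchy's theorem, with $z=z(g)$,
\[
\frac1{2\pi\ii}\oint\frac{A(\tilde z)g(\tilde z)}{1-a(g,g(\tilde z))}\dd\tilde z
=\frac1{2\pi\ii\,g}\oint\frac{A(\tilde z)(g(\tilde z)-g)}{z-\tilde z}\dd\tilde z
=\frac1{2\pi\ii\,g}\oint\frac{g(\tilde z)^{n+1}}{z-\tilde z}\dd\tilde z=g^n.
\]
Subtracting the value at $g=0$ replaces $1/(1-a)$ by $K_0$. In both cases, $c_n=c(g^n)=0$ for all $n$.
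\end{proof}

Now suppose that $Q(c,b)<\infty$. Appendix \ref{app:count} displays $Q$ as a sum of squares, so $c\in\caS_1$ and $U(b)<\infty$. Since $b(u,h)^2\le C\sum_nb(u,g^n)^2$, we also have
\[
\|b\|^2:=\sum_{|u|,|u'|\ge1}\alpha_u\alpha_{u'}b(u,u')^2<\infty.
\]
Regard $\caS_0$ as a closed subspace of the weighted $\ell^2$ space on words. Every row and column of the array $(b(u,u'))$ lies in $\caS_0$, so $b\in\caS_0\otimes\caS_0$. By Lemma \ref{lem:dense}, the pair $(c,b)$ is a limit of finite arrays in $\caS_1\oplus(\caS_0\otimes\caS_0)$. The linear form $\Delta$ and the quadratic form $Q$ are bounded on this space. This proves Proposition \ref{prop:density}. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

For $w_2=2$, we have $V_\kappa(c)=2\|c\|_1^2+\alpha\kappa\,c(h)^2$. Write $V_\kappa(\cdot,\cdot)$ for the associated bilinear form.

Let $f$ be a test function that is holomorphic near $\Sigma$. Then $c_f\in\caS_1$ by Appendix \ref{app:LSS}, and $c_f(u)=\frac1{2\pi\ii}\oint f'(z)u(g(z))\,\dd z$. By \eqref{eq:out} and Cauchy's formula,
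\begin{equation}\label{eq:rep}
V_0(c_f,c)=2\,c\big(F_{\rm out}(1/g)\big)\quad\text{for finite }c,\qquad\quad
c_f\Big(\frac{g}{1-tg}\Big)=F_{\rm in}'(t)\quad\text{for }0\le t\le\theta .
\end{equation}
In particular, $\Delta(c_f)=F_{\rm in}(\theta)-F_{\rm in}(0)$ and $c_f(h)=\theta F_{\rm in}'(\theta)$.

First take $f_0=-\frac12\log(\Psi(\theta)-\psi)$ near $\Sigma$. Then
\[
F_{\rm out}=-\frac12\log\Big(1-\frac\theta w\Big),\qquad F_{\rm in}=-\frac12\log\frac{w\,(\Psi(\theta)-\Psi(w))}{w-\theta},
\]
because the last quotient is holomorphic and nonzero near $\overline\caD$. This quotient equals $1/\theta$ at $0$ and $-\theta\Psi'(\theta)$ at $\theta$. So \eqref{eq:rep} yields
\[
V_0(c_{f_0},c)=\Delta(c),\qquad \Delta(c_{f_0})=-\tfrac12\log(-\lambda\Psi'(\theta)),\qquad c_{f_0}(h)=s_1.
\]
Next take $f_1=\theta\Psi'(\theta)/(2(\psi-\Psi(\theta)))$ near $\Sigma$. Then $2F_{\rm out}=\theta/(w-\theta)=h$, and the Laurent expansion at $\theta$ gives
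\[
V_0(c_{f_1},c)=c(h),\qquad c_{f_1}(h)=s_2.
\]
By Lemma \ref{lem:dense}, these identities hold for all $c\in\caS_1$. Hence $\Delta(c_{f_1})=s_1$ and $s_2=V_0(c_{f_1})>0$. Also $s_2(1+\alpha\kappa s_2)=V_\kappa(c_{f_1})>0$ for $\kappa\ge-2$.

Put $t=\alpha\kappa s_1/(1+\alpha\kappa s_2)$ and $f=f_0-tf_1$. Then $V_\kappa(c_f,c)=\Delta(c)$ for all $c\in\caS_1$. By the Cauchy--Schwarz inequality, $c_f$ maximizes $\Delta^2/V_\kappa$ on $\caS_1$. With Lemma \ref{lem:dense}, this gives
\[
I(\kappa)=\Delta(c_f)=\Delta(c_{f_0})-ts_1,
\]
which is the claimed formula.

Finally, $I'(\kappa)=-\alpha s_1^2/(1+\alpha\kappa s_2)^2$, so it remains to show that $s_1\neq0$. By \eqref{eq:cf},
\[
s_1=-\frac\theta\pi\int_\Sigma f_0'(y)\,\frac{\im g(y+\ii0)}{|1-\theta g(y+\ii0)|^2}\,\dd y .
\]
The function $f_0$ is strictly monotone on $\Sigma$ by Lemma \ref{lem:domain}(iv), and $\im g(y+\ii0)<0$ for all but two points $y\in\Sigma$. Hence $s_1\ne0$. \qed

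\end{document}
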